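# How Much Can Truncation Improve LLM Rankings? Sharp Limits for Transitive Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankings of large language models (LLMs) can be fitted after discarding the pairwise comparisons on which repeated judgments disagree. A recent analysis of binary judgments and nearly tied models assumes that all comparisons are independent. With many judgments per comparison, its optimal agreement cutoff is $2/3$, which is worth 18.5% more prompts. We keep the same law for each comparison, but let comparisons share responses and require the judge to be strongly stochastically transitive on each prompt. For equally ambiguous prompts and many judgments per comparison, we determine the exact range of the gain at every cutoff and for every number $n\ge3$ of models. As $n\to\infty$, the largest possible gain is about 2.8%, and every cutoff of at least $0.7$ is harmful. The proof rests on a sharp bound for connected triples in unit interval graphs. We also construct a transitive judge for which no ranking procedure improves on the untruncated Bradley–Terry fit, given exact preference probabilities, by more than a factor $1+1/n$ in prompts.

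## 1 Introduction

LLMs are often ranked by asking a judge to compare their responses in pairs (Zheng et al., 2023). Calling the judge repeatedly shows how firmly it holds each preference. *Ranking Large Language Models via Comparison Graph Truncation* (Anonymous, 2026), which we call CGT, uses this information to discard comparisons whose majority share is below a cutoff $\tau$. It then fits a Bradley–Terry (BT) model to the rest. In CGT's statistical model, the best cutoff tends to $2/3$ as the number of calls grows. Its risk formula shows that this cutoff is equivalent to multiplying the number of prompts by $32/27$.

That analysis draws an independent win probability for every pair of models on every prompt. For nearly tied models, a quarter of all triples then form preference cycles, however many calls are made. In CGT's experiments, on the other hand, each model writes one response per prompt, and that response enters $n-1$ comparisons. A judge that evaluates these responses consistently produces dependent comparisons.

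We ask how much of the gain can survive for such a judge. The law of each single comparison is kept exactly as in CGT. In particular, stronger agreement still indicates a more reliable verdict, by exactly the same amount. Only the joint law changes.

When prompts are equally ambiguous and there are many models, little of the gain survives. The main source of noise is then the quality of each response, and most of this noise remains in the retained comparisons. Its size depends on how often two sides of a triangle are discarded together. Transitivity limits that frequency, and we find the limit exactly.

### 1.1 Contributions and Paper Organization

The statistical results concern binary judgments in CGT's local regime. Gains are stated for exact preference probabilities. At a fixed cutoff, using $K$ calls changes them by a factor $1+O(K^{-1/2})$.

- **Exact range of the gain.** For transitive judges and equally ambiguous prompts, we find every possible value of the gain. At $\tau=2/3$, the range tends to $[8/9,\,64/63]$ as $n\to\infty$. No cutoff has gain above $1.029+1/(2n)$. We also find the range for unequal prompts, where the factor $32/27$ can be recovered by discarding whole prompts.
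- **A lower bound for all rankers.** An explicit judge shows that the untruncated BT fit is minimax over transitive judges, up to a factor $1+1/n$ in prompts. The bound covers soft votes, learned weights and adaptive calls.
- **An extremal inequality.** We determine the asymptotic maximum density of connected triples in a unit interval graph at every edge density.

Section 2 defines the model, Section 3 states the results, and Section 4 gives numerical values and limitations. The proofs are in the appendices.

### 1.2 Related Work

**Repeated judgments and selection.** CGT is the closest work, and we take its estimator, pair distribution and loss. Huang et al. (2026) select entire comparison graphs by their consistency. Aiyer & Shao (2026) determine how many repeated comparisons per context are needed to rank by average utility. Our question is what selection can achieve over all transitive joint laws with prescribed pair distributions.

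**Statistical methods for pairwise comparisons.** Cattelan (2012) surveys dependent paired comparisons. Our variance calculation is the projection of Hoeffding (1948), which Luo & Cheng (2026) also use for judgments that share responses. Expressing score variance through triples goes back to Kendall & Babington Smith (1940). For independent observations, Shah et al. (2017) study strong stochastic transitivity, and Shah & Wainwright (2018) show that counting wins is optimal up to constant factors. Our minimax result has a sharp leading constant and allows competitors to see the win probabilities. It uses the least favorable distribution method of Huber (1964) and the linear rank alternatives of Lehmann (1953). The new step is a transitive judge that turns these alternatives into CGT's pair distribution.

**Semiorders and subgraph densities.** Thresholding strongly transitive preferences gives a semiorder (Luce, 1956; Roberts, 1971), whose incomparable pairs form a unit interval graph. Janson (2011) describes limits of semiorders by monotone functions, as in our examples. For unrestricted graphs, Glebov et al. (2016) study three-vertex densities, and Razborov (2008) determines the minimum triangle density. Razborov's theorem supplies the lower end of our range. The upper bound is false for unrestricted graphs and, to our knowledge, is new.

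## 2 Methods: Truncation with Shared Responses

Fix $n\ge3$ models with distinct centered scores $\theta^\star$, and consider $m$ independent, identically distributed prompts. On a given prompt, each call prefers model $i$ to model $j$ with probability $Q_{ij}=(1+A_{ij})/2$, where $A_{ji}=-A_{ij}$. Calls are independent given these probabilities.

From $K$ calls we record the majority outcome $\widehat Y_{ij}\in\{-1,1\}$, breaking ties fairly, and its vote share $C_{ij}$. For $\tau\in[1/2,1)$, set

$$Z_{ij}=\widehat Y_{ij}\mathbf 1\{C_{ij}\ge\tau\},\qquad \rho=2\tau-1 .$$

The cutoff $\tau=1/2$ retains everything. We also allow $K=\infty$, meaning that $Z_{ij}=\operatorname{sign}(A_{ij})\mathbf 1\{|A_{ij}|\ge\rho\}$. This corresponds to reading probabilities directly, as CGT does for its Prometheus judge.

Adding a prompt index $s$, the estimator $\widehat\theta$ minimizes

$$\mathcal L(\theta)=\sum_{s}\sum_{i<j}|Z_{sij}|\log\big(1+e^{-Z_{sij}(\theta_i-\theta_j)}\big)+\frac\lambda2\|\theta\|_2^2 \tag{1}$$

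over centered vectors, with $\lambda>0$ fixed. The risk of a ranking is the expected fraction of pairs that it orders differently from $\theta^\star$. As in CGT, the signal size is $\delta=m^{-1/2}$.

A **transitive model** is one that satisfies the following conditions for all small $\delta$.

1. **Pair distribution.** Each $Q_{ij}$ has CGT's density
$$f_{ij}(q)=1+\delta(\theta_i^\star-\theta_j^\star)(2q-1),\qquad q\in[0,1]. \tag{2}$$
2. **Shared responses.** We have $A_{ij}=a(\xi,X_i,X_j)$ for a fixed measurable kernel $a$ that is antisymmetric in its last two arguments. Here $\xi$ represents the prompt and $X_i$ the response of model $i$. Their joint density $p_\delta$ on $[0,1]^{n+1}$ tends to $1$ in $L^1$ as $\delta\to0$. We write $\mathbb P_0$ and $\mathbb E_0$ for the limiting uniform law.
3. **Strong stochastic transitivity.** Almost surely under $\mathbb P_0$, if $A_{ij}\ge0$ and $A_{jk}\ge0$, then $A_{ik}\ge\max\{A_{ij},A_{jk}\}$.

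Condition 3 holds, for example, when the judge applies a BT or Thurstone rule to response-level scores. By conditions 1 and 2, $A_{12}$ is uniform on $[-1,1]$ under $\mathbb P_0$. Thus $\rho$ is the discarded fraction when $K=\infty$.

The model is **homogeneous** if $A_{12}$ is independent of $\xi$ under $\mathbb P_0$. This is what we mean by equally ambiguous prompts. Under $\mathbb P_0$, it keeps CGT's independence assumption for comparisons that share no response.

## 3 Theoretical Analysis: Limits on the Gain from Truncation

Let $\Phi$ be the standard normal distribution function, and define the decreasing function

$$F(I)=\binom n2^{-1}\sum_{i<j}\Phi\Big(-|\theta_i^\star-\theta_j^\star|\sqrt{I/2}\Big).$$

For $K=\infty$, let $T$ be the $\mathbb P_0$-probability that at least two of the three comparisons among models $1,2,3$ are discarded.

**Proposition 1** (Limiting risk with shared responses)**.** *In a transitive model, for fixed $K\le\infty$ and $\tau\in[1/2,1)$, the BT risk tends to $F(I(\tau))$ as $m\to\infty$, where*

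$$I(\tau)=\frac{n\mu^2}{r+(n-2)V},\qquad \mu=\mathbb E_0[Z_{12}A_{12}],\quad r=\mathbb E_0[Z_{12}^2],\quad V=\mathbb E_0[Z_{12}Z_{13}]. \tag{3}$$

*For $K=\infty$, we have $I(1/2)=3n/(4(n+1))$ and*

$$\frac{I(\tau)}{I(1/2)}=G_n(\rho,T):=\frac{(n+1)(1-\rho^2)^2}{3(1-\rho)+(n-2)(1-T)}. \tag{4}$$

*As $K\to\infty$, $I(\tau)$ equals its value at $K=\infty$ times $1+O_\tau(K^{-1/2})$, uniformly in $n$ and in the model.*

Using $cm$ prompts at the same signal size replaces $I$ by $cI$. We therefore call $I(\tau)/I(1/2)$ the **gain**. Independent comparisons correspond to $V=0$ in (3). At $K=\infty$ their gain is $(1-\rho)(1+\rho)^2$, with maximum $32/27$ at $\tau=2/3$.

By (4), the gain for a transitive judge is determined by $T$. Define

$$T_+(\rho)=\begin{cases}\dfrac2{\sqrt3}\,\rho^{3/2},&0\le\rho\le3/4,\\[2mm] 1-2(1-\rho)^{3/2},&3/4\le\rho\le1,\end{cases}\qquad\quad T_-(\rho)=kc^3+(1-kc)^3. \tag{5}$$

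Here $k=\lfloor1/\rho\rfloor$, and $c\in[1/(k+1),1/k]$ solves $kc^2+(1-kc)^2=\rho$. We set $T_-(0)=0$.

**Theorem 2** (The exact range of the gain)**.** *Fix $n\ge3$, $\theta^\star$, $K=\infty$ and $\tau\in(1/2,1)$. Over all homogeneous transitive models, the set of values of $T$ is exactly $[T_-(\rho),T_+(\rho)]$. Hence the set of possible gains is*

$$\big[\,G_n(\rho,T_-(\rho)),\ G_n(\rho,T_+(\rho))\,\big].$$

**Corollary 3** (Bounds along the threshold path)**.** *For homogeneous transitive models with $K=\infty$:*

1. *At $\tau=2/3$, the range of gains is*
$$\left[\frac{32(n+1)}{9(4n+1)},\ \frac{64(n+1)}{9(7n+4)}\right].$$
2. *Every cutoff has gain at most $1.029+1/(2n)$.*
3. *As $n\to\infty$, the largest possible gain over all cutoffs tends to $\frac{16}5z_*(2-3z_*)\approx1.028$, where $z_*$ is the root of $15z^4-4z+1$ in $[0,1/2]$. The limiting upper bound is maximized at $\tau=(1+3z_*^2)/2\approx0.609$.*
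4. *For each $\tau\in[0.7,1)$ and all sufficiently large $n$, every such model has gain less than one.*

The proofs are in Appendix B. The discarded pairs form a unit interval graph, and $T$ is its density of connected triples. We show that such a graph always has a vertex or an edge whose removal destroys few connected triples. Repeating the removal gives $T_+$.

A different use of the votes might do better than a cutoff on a particular judge. The next theorem limits what any procedure can guarantee. For $u,v\in[-1/2,1/2]$, define

$$\zeta=\min\left\{\frac{\sqrt{9-8|u-v|}-1}{4},\ \sqrt{1-2\max\{|u|,|v|\}}\right\},\qquad a_*(u,v)=\operatorname{sign}(u-v)\,(1-3\zeta^2-2\zeta^3). \tag{6}$$

**Theorem 4** (A least favorable judge)**.** *Put $U_i=X_i-1/2$, $A_{ij}=a_*(U_i,U_j)$ and $p_\delta=1+3\delta\sum_i\theta_i^\star U_i$. This is a homogeneous transitive model with the following properties.*

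1. *Assign the entries of $\theta^\star$ to the models uniformly at random. Every sequence of rankers has $\liminf_{m\to\infty}$ risk at least $F(3/4)$. This holds with any number of calls, even if the ranker knows $a_*$ and observes every $U_i$.*
2. *For $K=\infty$ and each $\tau\in(1/2,1)$, the gain is less than one for all sufficiently large $n$.*

By Proposition 1, untruncated BT with $K=\infty$ has limiting risk $F\big(\frac34\cdot\frac n{n+1}\big)$ in every transitive model, homogeneous or not. It is therefore minimax over this class up to a factor $1+1/n$ in prompts. Appendix C gives the proof. The kernel is chosen so that the likelihood is linear in the response quantiles, which are what the untruncated win counts estimate.

Finally, we remove homogeneity. Let $\rho_\xi=\mathbb P_0[\,|A_{12}|<\rho\mid\xi]$ be the discard rate of a prompt.

**Proposition 5** (Unequal prompts)**.** *Let $K=\infty$. Over all transitive models, the attainable pairs $(\rho,T)$ with $0<\rho<1$ are exactly those in the convex hull of*

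$$\{(x,t):0\le x\le1,\ T_-(x)\le t\le T_+(x)\}.$$

*Moreover, $T^2\le\frac43\,\rho\,\mathbb E_0[\rho_\xi^2]$.*

Discarding only whole prompts gives $T=\rho$, and (4) then equals the independent gain for every $n$. Conversely, a gain of at least $32/27$ at $\tau=2/3$ requires $T\ge1/3$, and hence $\mathbb E_0[\rho_\xi^2]\ge1/4$. The discard rate, whose mean is $1/3$, must then have standard deviation at least $\sqrt5/6\approx0.37$ across prompts.

## 4 Numerical Values and Limitations

Table 1 evaluates (4) and (5). CGT's experiments use $n=20$ and include the fixed cutoffs $0.70$ and $0.80$.

**Table 1:** Gain for $K=\infty$. The last two columns give the full range over homogeneous transitive models, rounded to three decimals.

| Cutoff $\tau$ | Independent comparisons | Transitive, $n=20$ | Transitive, $n\to\infty$ |
|---|---|---|---|
| 0.60 | 1.152 | [0.983, 1.044] | [0.960, 1.028] |
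| 2/3 | 1.185 | [0.922, 1.037] | [0.889, 1.016] |
| 0.70 | 1.176 | [0.886, 1.019] | [0.851, 0.997] |
| 0.80 | 1.024 | [0.717, 0.902] | [0.683, 0.884] |

These bounds do not contradict CGT's empirical improvements. Its judges declare ties and sometimes violate transitivity, and its prompts need not be equally ambiguous. The results do show that higher accuracy among retained comparisons is not enough to imply a better ranking.

Theorem 2 concerns cutoffs. We do not determine the best gain of general weights on a favorable judge. The constants depend on the pair distribution (2). The models that attain the range in Theorem 2 use dependence of order $\delta$ between responses, so the range could be smaller if the responses must be exactly independent. The lower bound in Theorem 4 does not rely on such dependence (Appendix C).

## References

S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

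Anonymous. Ranking large language models via comparison graph truncation. Submitted to ICLR 2027, 2026.

M. Cattelan. Models for paired comparison data: A review with emphasis on dependent data. *Statistical Science*, 27:412–433, 2012.

R. Glebov, A. Grzesik, P. Hu, T. Hubai, D. Král', and J. Volec. Densities of 3-vertex graphs. arXiv:1610.02446, 2016.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

D. Huang, J. Sun, and P. Yang. Prompt perturbation for reliable LLM evaluation over comparison graphs. arXiv:2606.17634, 2026.

P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101, 1964.

S. Janson. Limits of interval orders and semiorders. arXiv:1104.1264, 2011.

M. G. Kendall and B. Babington Smith. On the method of paired comparisons. *Biometrika*, 31:324–345, 1940.

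E. L. Lehmann. The power of rank tests. *Annals of Mathematical Statistics*, 24:23–43, 1953.

R. D. Luce. Semiorders and a theory of utility discrimination. *Econometrica*, 24:178–191, 1956.

D. Luo and W. Cheng. The cost of comparing coupled generators for LLM-as-a-judge evaluation. arXiv:2612.30229, 2026.

A. A. Razborov. On the minimal density of triangles in graphs. *Combinatorics, Probability and Computing*, 17:603–618, 2008.

F. S. Roberts. Homogeneous families of semiorders and the theory of probabilistic consistency. *Journal of Mathematical Psychology*, 8:248–263, 1971.

N. B. Shah, S. Balakrishnan, A. Guntuboyina, and M. J. Wainwright. Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Transactions on Information Theory*, 63:934–959, 2017.

N. B. Shah and M. J. Wainwright. Simple, robust and optimal ranking from pairwise comparisons. *Journal of Machine Learning Research*, 18(199):1–38, 2018.

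L. Zheng et al. Judging LLM-as-a-judge with MT-Bench and Chatbot Arena. *Advances in Neural Information Processing Systems*, 36, 2023.

## A Proof of Proposition 1

**The net wins.** Let $b_i=\sum_{j\ne i}Z_{ij}$ be the net wins of model $i$ on one prompt, and let $B$ be the sum of the vectors $b$ over prompts. As a function of $A_{ij}$, the conditional mean of $Z_{ij}$ is odd and is positive for $A_{ij}>0$. The conditional second moment is even. Hence $\mu,r>0$, and (2) gives

$$\mathbb E[Z_{ij}]=\delta\mu(\theta_i^\star-\theta_j^\star),\qquad \mathbb E[Z_{ij}^2]=r,\qquad \mathbb E[B]/\sqrt m=n\mu\theta^\star .$$

Conditioning on $(\xi,X_1)$ shows that

$$V=\mathbb E_0\big[\mathbb E_0[Z_{12}\mid\xi,X_1]^2\big]\ge0. \tag{7}$$

Under $\mathbb P_0$, we have $\operatorname{Var}(b_i)=(n-1)(r+(n-2)V)$. The $b_i$ are exchangeable and sum to zero, so

$$\operatorname{Var}(b_i-b_j)=2n(r+(n-2)V)>0 .$$

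Since $b$ is bounded and $p_\delta\to1$ in $L^1$, its covariance matrix converges to that under $\mathbb P_0$. By the Lindeberg–Feller theorem, $B/\sqrt m$ has a Gaussian limit. In this limit, the difference of coordinates $i$ and $j$ has standardized mean $(\theta_i^\star-\theta_j^\star)\sqrt{I(\tau)/2}$.

**The fitted scores.** We linearize as in CGT. For each pair, the fraction of prompts on which it is retained tends to $r$ in probability. Also $\log(1+e^{-x})=\log2-x/2+x^2/8+O(|x|^3)$. Therefore, uniformly over bounded sets of centered vectors $u$,

$$\mathcal L(u/\sqrt m)-\mathcal L(0)=-\frac{B^\top u}{2\sqrt m}+\frac{rn}8\|u\|_2^2+o_{\mathbb P}(1).$$

The quadratic is minimized at $u_m=2B/(rn\sqrt m)$, which is tight. Fix $\varepsilon>0$. With probability tending to one, the left side is larger on the whole sphere $\|u-u_m\|_2=\varepsilon$ than at $u_m$. By convexity its minimizer then lies inside the sphere. Thus $\sqrt m\,\widehat\theta=u_m+o_{\mathbb P}(1)$, and the risk tends to $F(I(\tau))$.

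**Exact probabilities.** For $K=\infty$, uniformity of $A_{12}$ gives $\mu=(1-\rho^2)/2$ and $r=1-\rho$. By exchangeability,

$$3V=\mathbb E_0[Z_{12}Z_{13}+Z_{21}Z_{23}+Z_{31}Z_{32}].$$

Order the three responses by the judge's preference. Let $e,e'$ be the retention indicators of the two adjacent pairs, and let $e''$ be that of the outer pair. Transitivity gives $e''\ge\max\{e,e'\}$. The sum inside the expectation is therefore

$$ee''-ee'+e'e''=\max\{e,e'\},$$

which indicates that at least two pairs are retained. Hence $V=(1-T)/3$. Since $T=0$ at $\tau=1/2$, this gives both $I(1/2)$ and (4).

**Finitely many calls.** The values of $Z_{12}$ for $K$ calls and for $K=\infty$ can differ only if the empirical win frequency deviates from $Q_{12}$ by at least $\operatorname{dist}(Q_{12},\{\tau,1-\tau\})$. Under $\mathbb P_0$ this distance has density at most $4$. By Chebyshev's inequality, the values differ with probability at most

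$$4\int_0^\infty\min\Big\{1,\frac1{4Kx^2}\Big\}\,dx=\frac4{\sqrt K}.$$

So $\mu$, $r$ and $V$ each change by $O(K^{-1/2})$, with absolute constants. At $K=\infty$, Jensen's inequality gives $1-T\ge\mathbb E_0|Z_{12}Z_{13}|\ge(1-\rho)^2$. Consequently $(r+(n-2)V)/n\ge(1-\rho)^2/9$, and the uniform relative error follows from (3). ∎

## B Proof of Theorem 2 and Its Consequences

### B.1 Connected triples in unit interval graphs

Consider a graph on $\{1,\dots,N\}$ with the property that

$$x<y<z\ \text{ and }\ xz\text{ is an edge}\quad\Longrightarrow\quad xy\text{ and }yz\text{ are edges}. \tag{8}$$

The graphs admitting such an order are the unit interval graphs, but we use only (8). Let $E$ be the number of edges, and let $W$ be the number of triples that span at least two edges. Define

$$\Psi(N,E)=\frac{N^3}6\,T_+\Big(\frac{2E}{N^2}\Big)=\begin{cases}(2E/3)^{3/2},&E\le3N^2/8\quad\text{(sparse case)},\\ N^3/6-(N^2-2E)^{3/2}/3,&E\ge3N^2/8\quad\text{(dense case)},\end{cases}$$

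with $\Psi(0,0)=0$.

**Theorem 6** (Maximum number of connected triples)**.** *Every graph satisfying (8) has $W\le\Psi(N,E)+O(N^{5/2})$, with an absolute implied constant.*

The partial derivatives of $\Psi$ agree where the two cases meet. They are

$$\alpha=\frac{\partial\Psi}{\partial E}=\min\big\{\sqrt{2E/3},\sqrt{N^2-2E}\big\},\qquad \beta=\frac{\partial\Psi}{\partial N}=N\max\big\{0,\ N/2-\sqrt{N^2-2E}\big\}. \tag{9}$$

In the sparse case, $E=3\alpha^2/2$ and $\beta=0$. In the dense case, $E=(N^2-\alpha^2)/2$ and $\beta=N^2/2-N\alpha$.

Let $L(v)$ and $R(v)$ count the neighbors to the left and right of $v$. By (8), both $\{v-L(v),\dots,v\}$ and $\{v,\dots,v+R(v)\}$ are cliques. A triple $x<y<z$ is counted by $W$ exactly when $xy$ and $yz$ are edges. The number of such triples containing $v$ is thus

$$W(v)=\sum_{x=v-L(v)}^{v-1}L(x)+L(v)R(v)+\sum_{y=v+1}^{v+R(v)}R(y). \tag{10}$$

Call an edge $xy$ with $x<y$ *maximal* if no other edge $x'y'$ has $x'\le x$ and $y'\ge y$. Removing a vertex or a maximal edge preserves (8). Removing a maximal edge $xy$ decreases $W$ by $L(x)+R(y)$.

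Suppose that $y>x$ is the rightmost neighbor of $x$. Then the edge from $y$ to its own leftmost neighbor is maximal. Indeed, any other edge covering it would end to the right of $y$, and (8) would join that endpoint to $x$.

**Lemma 7** (A cheap removal)**.** *If $N\ge1$ and (8) holds, then some maximal edge $xy$ has $L(x)+R(y)\le\alpha$, or some vertex $v$ has $W(v)\le\alpha\deg(v)+\beta+N$.*

*Proof.* Suppose that neither exists. Put $j=R(1)$. Since $W(1)>0$, we have $j\ge1$. Let $v=j+1$. The edge $1v$ is maximal, so $k:=R(v)>\alpha$. Let $v'=v+k$. The edge from $v'$ to its leftmost neighbor is maximal. That neighbor is at most $v$, so it has at most $j$ left neighbors. Hence $\ell:=R(v')>\alpha-j$.

The vertices $1,\dots,v$ form a clique, so (10) gives

$$W(1)=\sum_{y=2}^vR(y),\qquad W(v)=\binom j2+jk+\sum_{y=v+1}^{v'}R(y).$$

Count edges by their left endpoints. The $\ell$ right neighbors of $v'$ form a clique, and therefore

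$$E\ge W(1)+W(v)-\binom j2-jk+\binom\ell2 .$$

We have $\deg(1)=j$, $\deg(v)=j+k$ and $\ell\le N$. The assumed lower bounds on $W(1)$ and $W(v)$ then yield

$$E>2\beta+2\alpha j+(\alpha-j)k-\frac{j^2}2+\frac{\ell^2}2. \tag{11}$$

*Case 1: $j\le\alpha$.* Substituting $k>\alpha$ and $\ell>\alpha-j\ge0$ into (11) gives $E>2\beta+3\alpha^2/2$. The right side equals $E$ in the sparse case and $E+(N-2\alpha)^2/2$ in the dense case. Both are impossible.

*Case 2: $j>\alpha$, sparse case.* The $k$ right neighbors of $v$ form a clique, so

$$E\ge W(1)+\binom k2>\alpha j+N+\frac{k^2-k}2\ge\frac{3\alpha^2}2=E,$$

a contradiction.

*Case 3: $j>\alpha$, dense case.* Since $k\le N-j$, inequality (11) gives

$$E>2\beta+2\alpha j+(\alpha-j)(N-j)-\frac{j^2}2=E+\frac{(N-j-\alpha)^2}2,$$

again a contradiction. ∎

*Proof of Theorem 6.* Apply Lemma 7 repeatedly until no vertices remain, recomputing $\alpha$ and $\beta$ at each step. We compare the decreases of $W$ and $\Psi$, using (9) and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$.

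An edge removal decreases $W$ by at most $\alpha$ and decreases $\Psi$ by $\alpha+O(1)$.

For the removal of a vertex of degree $D$, move the arguments of $\Psi$ from $(N,E)$ to $(N,E-D)$ and then to $(N-1,E-D)$. This path stays in the domain of $\Psi$. Along it, $\alpha$ varies by $O(N^{1/2})$ and $\beta$ by $O(N^{3/2})$. So $\Psi$ decreases by $\alpha D+\beta+O(N^{3/2})$, while $W$ decreases by at most $\alpha D+\beta+N$.

There are at most $N^2$ edge removals and $N$ vertex removals, and both quantities end at zero. Summing proves the theorem. ∎

### B.2 Realizing a set of discarded pairs

A *profile* is a nondecreasing function $\varphi:[0,1]\to[0,1]$ with $\varphi(x)\ge x$. It prescribes that a pair $x<y$ is discarded when $y\le\varphi(x)$. Put

$$\rho(\varphi)=2\int_0^1(\varphi(x)-x)\,dx,\qquad T(\varphi)=6\operatorname{vol}\{x<y<z:\ y\le\varphi(x),\ z\le\varphi(y)\}.$$

**Lemma 8** (Realization with the exact pair distribution)**.** *Let $\varphi$ be a random profile taking finitely many values, with $\rho=\mathbb E[\rho(\varphi)]\in(0,1)$. For every $n$ and $\theta^\star$, some transitive model has $T=\mathbb E[T(\varphi)]$ at the cutoff $(1+\rho)/2$. If $\varphi$ is deterministic, the model is homogeneous.*

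*Proof.* Let $\xi$ encode $\varphi$ and an independent fair sign $\sigma$. For $x<y$, set

$$H(x,y)=y-x+\mathbf 1\{y>\varphi(x)\}.$$

Let $\Gamma$ be the distribution function of $H$ at a sorted uniform pair, averaged over $\varphi$. It is continuous, and $\Gamma(1)=\rho$. Define an antisymmetric kernel by $a^\circ(y,x)=\Gamma(H(x,y))$ for $x<y$, and put $a=\sigma a^\circ$. We suppress the dependence on $\varphi$.

Under $\mathbb P_0$, $A_{12}$ is uniform on $[-1,1]$. This also holds given $\xi$ when $\varphi$ is deterministic. Up to a null set, the pairs with $|A_{12}|<\rho$ are those that $\varphi$ discards. For $x<y<z$ we have $H(x,z)\ge\max\{H(x,y),H(y,z)\}$, so transitivity holds for either sign $\sigma$.

It remains to obtain (2). Set

$$d(x)=\int_0^1a^\circ(x,y)\,dy,\qquad \kappa(x,y)=a^\circ(x,y)-d(x)+d(y).$$

Then $d$ has mean zero, and $\kappa$ integrates to zero in each argument. For small $\delta$, the function

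$$p_\delta=1+\delta\sigma\Big[2\sum_i\theta_i^\star d(X_i)+\sum_{i<j}(\theta_i^\star-\theta_j^\star)\kappa(X_i,X_j)\Big]$$

is a probability density, and it tends uniformly to $1$. Integrating out the other responses gives

$$\mathbb E_0[p_\delta\mid\xi,X_i,X_j]=1+\delta(\theta_i^\star-\theta_j^\star)A_{ij}+\delta(\theta_i^\star+\theta_j^\star)\,\sigma\,\big(d(X_i)+d(X_j)\big).$$

The map $(\sigma,X_i,X_j)\mapsto(-\sigma,X_j,X_i)$ preserves $\mathbb P_0$ and $A_{ij}$, and it negates the last term. That term therefore has conditional mean zero given $A_{ij}$, which proves (2). ∎

### B.3 The range of the gain

We use the theorem of Razborov (2008) in the following form; see also Glebov et al. (2016, Theorem 4). *Among measurable graphs on $[0,1]$ with edge density $1-\rho$, the triangle density is minimized by the complete multipartite graph with $k$ parts of measure $c$ and one of measure $1-kc$, where $k$ and $c$ are as in (5).*

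*Proof of Theorem 2.* Let $T_\xi$ be the conditional version of $T$ given $\xi$. We first show that, in every transitive model,

$$T_-(\rho_\xi)\le T_\xi\le T_+(\rho_\xi)\quad\text{almost surely}. \tag{12}$$

Fix $\xi$, draw $N$ independent uniform responses, and sort them by the judge's preference. By transitivity, the graph of discarded pairs satisfies (8). The law of large numbers for U-statistics gives $2E/N^2\to\rho_\xi$ and $6W/N^3\to T_\xi$. Theorem 6 now yields the upper bound.

For the lower bound, let $\pi_j$ be the conditional probability that a triple has exactly $j$ retained pairs. We have $3(1-\rho_\xi)=\pi_1+2\pi_2+3\pi_3$ and $T_\xi=1-\pi_2-\pi_3$. Hence

$$2T_\xi=3\rho_\xi-1+\pi_1+\pi_3 .$$

The complete multipartite graph in Razborov's theorem minimizes $\pi_3$ and has $\pi_1=0$, so it minimizes $T_\xi$. Its value is the probability that all three points lie in one part, which is $T_-(\rho_\xi)$. The case $\rho_\xi=0$ is trivial. This proves (12). Under homogeneity $\rho_\xi=\rho$, and averaging gives $T_-(\rho)\le T\le T_+(\rho)$.

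We now attain both ends with profiles.

- Partition $[0,1]$ into $k$ intervals of length $c$ and one of length $1-kc$. Let $\varphi_-(x)$ be the right endpoint of the interval containing $x$. Then $\rho(\varphi_-)=\rho$ and $T(\varphi_-)=T_-(\rho)$.
- If $\rho\le3/4$, let $w=\sqrt{\rho/3}$. Set $\varphi_+(x)=\min\{x+w,2w\}$ for $x\le2w$, and $\varphi_+(x)=x$ otherwise. Then $\rho(\varphi_+)=3w^2=\rho$. Integrating over the middle point of a triple gives $T(\varphi_+)=12\int_0^wwy\,dy=6w^3=T_+(\rho)$.
- If $\rho>3/4$, let $\varepsilon=\sqrt{1-\rho}$ and $\varphi_+(x)=\min\{x+1-\varepsilon,1\}$. Then $\rho(\varphi_+)=\rho$. Each of the two gaps in a sorted uniform triple exceeds $1-\varepsilon$ with probability $\varepsilon^3$. These events are disjoint, so $T(\varphi_+)=1-2\varepsilon^3=T_+(\rho)$.

Every convex combination of $\varphi_-$ and $\varphi_+$ is a profile with the same $\rho$. Since $T(\varphi)$ is continuous in $L^1$, every intermediate value occurs. Lemma 8 realizes each of them in a homogeneous model. Finally, $G_n$ is continuous and increasing in $T$. ∎

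*Proof of Corollary 3.* Part 1 follows from $T_-(1/3)=1/9$ and $T_+(1/3)=2/9$.

Write $g(\rho)=(1-\rho^2)^2/(1-T_+(\rho))$. For $\rho=3z^2\le3/4$,

$$g=\frac{(1-9z^4)^2}{1-6z^3},$$

and its derivative in $z>0$ has the sign of $15z^4-4z+1$. This convex polynomial is positive at $0$ and negative at both $0.27$ and $1/2$. It therefore has a single root $z_*$ in $[0,1/2]$, and $z_*<0.27$. For $\rho\ge3/4$, the function $g(\rho)=\frac12(1+\rho)^2\sqrt{1-\rho}$ is decreasing. Thus $g$ increases up to $3z_*^2$ and decreases afterward. The equation for $z_*$ gives

$$\max g=4z_*(1-9z_*^4)=\tfrac{16}5z_*(2-3z_*)<1.029 .$$

By (4), $G_n(\rho,T_+(\rho))$ is the harmonic mean of $(1-\rho)(1+\rho)^2$ and $g(\rho)$, with weights $3/(n+1)$ and $(n-2)/(n+1)$. It therefore tends to $g(\rho)$, and it is at most

$$\frac3{n+1}\cdot\frac{32}{27}+\frac{n-2}{n+1}\max g\ \le\ 1.029+\frac1{2n}.$$

This proves parts 2 and 3. Part 4 follows because $3z_*^2<0.4$ and $g(0.4)<0.997$. ∎

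*Proof of Proposition 5.* The point $(\rho,T)$ is the mean of $(\rho_\xi,T_\xi)$, so (12) places it in the convex hull. Conversely, each point of the region comes from a profile. For $0<x<1$ this was shown above, and the endpoints come from $\varphi(x)=x$ and $\varphi\equiv1$. Lemma 8 realizes their finite mixtures.

We also have $T_+(x)\le\frac2{\sqrt3}x^{3/2}$ on all of $[0,1]$. The two sides agree up to $3/4$, and beyond that point their derivatives satisfy $3\sqrt{1-x}\le\sqrt{3x}$. By (12) and the Cauchy–Schwarz inequality,

$$T\le\tfrac2{\sqrt3}\,\mathbb E_0\big[\rho_\xi^{3/2}\big]\le\tfrac2{\sqrt3}\big(\rho\,\mathbb E_0[\rho_\xi^2]\big)^{1/2}.\qquad∎$$

## C Proof of Theorem 4

**The judge.** For $z\in[0,1/2]$, let

$$w=1-z-2z^2,\qquad b=1-z^2,\qquad D_z=\{(u,v):|u-v|\le w,\ |u|\le b/2,\ |v|\le b/2\}.$$

These sets shrink from the whole square to a null set as $z$ increases. The quantity $\zeta$ in (6) is the largest $z$ for which $(u,v)\in D_z$. We have $0\le w\le b$, together with

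$$2b-w=1+z,\qquad 3b-2w=(1+z)^2 .$$

It follows that

$$h(z):=\operatorname{area}(D_z)=w(2b-w)=1-3z^2-2z^3,$$

$$\iint_{D_z}|u-v|\,du\,dv=2\int_0^wt(b-t)\,dt=\frac{w^2(3b-2w)}3=\frac{h(z)^2}3 .$$

The function $h$ is a decreasing bijection from $[0,1/2]$ onto $[0,1]$, and $\{|a_*|\le h(z)\}=D_z$ up to a null set. Hence, for all $t\in[0,1]$,

$$\mathbb P_0[\,|A_{12}|\le t]=t,\qquad \mathbb E_0\big[|U_1-U_2|\,\mathbf 1\{|A_{12}|\le t\}\big]=t^2/3. \tag{13}$$

By symmetry, the common sign of $A_{12}$ and $U_1-U_2$ is independent of their absolute values. So (13) shows that $A_{12}$ is uniform and that $\mathbb E_0[U_1-U_2\mid A_{12}]=2A_{12}/3$. The reflection $(u,v)\mapsto(-v,-u)$ preserves $a_*$, which gives $\mathbb E_0[U_1+U_2\mid A_{12}]=0$. Therefore

$$\mathbb E_0[3U_i\mid A_{ij}]=A_{ij},\qquad \mathbb E_0[3U_j\mid A_{ij}]=-A_{ij}. \tag{14}$$

Thus $\mathbb E_0[p_\delta\mid A_{ij}]=1+\delta(\theta_i^\star-\theta_j^\star)A_{ij}$, which is (2).

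If $u<v<v'$ and $(u,v')\in D_z$, then $(u,v)$ and $(v,v')$ also belong to $D_z$. This proves transitivity. The kernel does not depend on $\xi$, so the model is homogeneous.

**The lower bound.** A ranker that observes all the $U_i$ can simulate any adaptive sequence of judge calls. It suffices to consider such rankers.

Fix a pair $i<j$ and an assignment $\theta$ of the scores. Let $\theta'$ exchange coordinates $i$ and $j$. Put $S=3\sum_l\theta_lU_l$ and $S'=3\sum_l\theta'_lU_l$. Since $\mathbb E_0[U_l^2]=1/12$,

$$\nu:=\mathbb E_0[(S-S')^2]=\tfrac32(\theta_i-\theta_j)^2 .$$

The log likelihood ratio of one prompt is

$$\log\frac{1+\delta S}{1+\delta S'}=\delta(S-S')-\frac{\delta^2}2(S^2-S'^2)+O(\delta^3),$$

with a uniform remainder. Its mean is $\delta^2\nu/2+O(\delta^3)$ under $\theta$ and $-\delta^2\nu/2+O(\delta^3)$ under $\theta'$. Its variance is $\delta^2\nu+O(\delta^3)$ under both. The sum over $m=\delta^{-2}$ prompts therefore converges to $\mathcal N(\nu/2,\nu)$ and $\mathcal N(-\nu/2,\nu)$, respectively.

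The order that a ranker assigns to $i$ and $j$ is a test between $\theta$ and $\theta'$. By the Neyman–Pearson lemma, its average error under these two assignments is at least

$$\Phi(-\sqrt\nu/2)-o(1)=\Phi\big(-|\theta_i-\theta_j|\sqrt{3/8}\big)-o(1).$$

Averaging over the finitely many assignments and pairs gives $F(3/4)-o(1)$. This proves part 1.

The same lower bound holds for exactly independent responses with joint density $\prod_i(1+3\delta\theta_i^\star U_i)$. This density differs from $p_\delta$ by $O(\delta^2)$, so it satisfies (2) up to $O(\delta^2)$. The squared Hellinger distance between the two $m$-prompt laws is $O(m\delta^4)\to0$.

**Each cutoff is harmful.** Let $K=\infty$ and $0<\rho<1$, and put $d(u)=\mathbb E_0[Z_{12}\mid U_1=u]$. Equation (14) gives $\mu=\mathbb E_0[3U_1d(U_1)]$, and (7) gives $V=\mathbb E_0[d(U_1)^2]$. By the Cauchy–Schwarz inequality, $\mu^2\le3V/4$, with equality only if $d(u)$ is proportional to $u$ almost everywhere.

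Write $\rho=h(z)$. Then $z>0$, so $b<1$. A response with $|u|>b/2$ keeps all its comparisons and has $d(u)=2u$. Equality would therefore force $d(u)=2u$ almost everywhere, and hence $\mu=1/2$. This contradicts $\mu=(1-\rho^2)/2$. Consequently,

$$\lim_{n\to\infty}I(\tau)=\frac{\mu^2}V<\frac34=\lim_{n\to\infty}I(1/2),$$

which proves part 2. ∎
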